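# Compressive Hadamard–Haar Sampling at the Gaussian Rate: Order-Optimal Non-uniform Guarantees for $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of 1-D and 2-D signals with sparse Haar coefficients from subsampled Hadamard measurements. Consider a fixed signal with $k_t$ significant coefficients in a level of size $n_t$, and $K$ in total. Moshtaghpour, Bioucas-Dias and Jacques proved that $\ell_1$ minimization succeeds with order $k_t\log(K/\epsilon)\log N$ measurements in that level. No analysis of their sampling scheme can go below order $\min\{n_t,k_t\log n_t\}$. We pass this barrier by sampling along random affine subspaces. With the same program,
$$(2+\delta)\,k_t\ln(n_t/k_t)+C_\delta\,k_t\ln(e/\epsilon_t)$$
measurements per level give stable and robust recovery, with failure probability at most $\sum_t\epsilon_t$. The support and the signs are arbitrary, and the leading constant is that of Gaussian measurements. We also prove lower bounds for all non-adaptive sampling strategies and all decoders. They match in order, and the leading constants differ by a factor $2\ln2<1.39$ when the $k_t$ are powers of two.

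*Keywords: Hadamard transform, Haar wavelet, sparsity in levels, null space property, compressive sensing.*

## 1 Introduction

Single pixel cameras and other multiplexing devices measure a signal against binary patterns, often the rows of a Hadamard matrix. Compressed Sensing (CS) aims to use few of these rows when the signal is sparse in a wavelet basis. The design problem is to decide which rows to use, and how many.

Moshtaghpour, Bioucas-Dias and Jacques [1] studied this problem for the Haar basis, with signals of side length $N$. Their non-uniform (fixed signal) guarantee [1, Thm. 4] uses Multilevel Density Sampling (MDS), which draws $m_t$ rows uniformly from each level. It requires
$$m_t\gtrsim k_t\log(K/\epsilon)\log N. \tag{1}$$

A Gaussian matrix acting on the same level needs only about $2k_t\ln(n_t/k_t)$ rows [9]. The difference is largest when $k_t$ is close to $n_t$, as in the levels that hold most significant coefficients of a typical compressible signal. We show that suitably chosen Hadamard rows attain the Gaussian count for every fixed support.

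### 1.1 Related Works

**Non-uniform guarantees:** Condition (1) comes from the framework of Adcock *et al.* [2]; see [6, 7] for related results. Applying Candès and Plan [5] to one level gives order $k_t\ln n_t$ at fixed confidence. This is the limit of uniform sampling, by a coupon collector obstruction that goes back to Candès, Romberg and Tao [4]. Chen *et al.* [8] recently obtained linear sparsity at a fixed sampling ratio, but for *random* supports.

**Uniform guarantees:** Guarantees for all sparse signals at once appear in [1, 3, 10, 11]. For one Hadamard block, Burstein, Iosevich and Krause [12] proved that order $k\ln(2k)\ln(2en/k)$ random rows suffice. This matches the lower bound for random rows in [13], in the range where that bound applies.

**Sampling along subspaces:** Sampling a Hadamard transform on an affine subspace hashes the coefficients into buckets. Sparse Hadamard transform algorithms combine this fact with dedicated decoders, for random supports [14, 15] and for arbitrary ones [16, 17]. Cheraghchi and Indyk [18] combine it with expanders and obtain uniform guarantees with additional logarithmic factors.

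We borrow this hashing identity. Our Lemma 3 also adapts the collision counting of Berinde *et al.* [19] and the geometrically shrinking rounds of Gilbert *et al.* [20]. The weights in Lemma 1 are a bucketwise form of Tropp's cumulative coherence [21]. Haviv and Regev [22] used affine subspaces to prove a lower bound of order $k\log(n/k)$, and our lower bounds use similar signals.

| Result | Rows | Support | Number of rows |
|---|---|---|---|
| [1, Thm. 4] | uniform | any fixed | $O(k\log K\log N)$ |
| [5] | uniform | any fixed | $O(k\ln n)$ |
| [8] | uniform, fixed ratio | random | $O(k)$ |
| [12] | uniform | all at once | $O(k\ln(2k)\ln(2en/k))$ |
| **Thm. 2** | affine subspaces | any fixed | $(2+\delta)k\ln(n/k)+O_\delta(k)$ |

*Table 1: Guarantees for $\ell_1$ minimization in one level of size $n$ and sparsity $k$, at fixed failure probability.*

### 1.2 Our Contributions

- We replace (1) by the Gaussian count, with leading constant $2$, for the three Hadamard–Haar systems of [1]. The decoder and the noise model are unchanged.
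- We retain the error bound of [1], up to constants. We add a second bound in which the noise factor $\sqrt K$ is replaced by logarithmic factors.
- We prove that the count has optimal order among all non-adaptive strategies and decoders, and that MDS cannot attain it.

Compared with $k_t\ln n_t$, the gain is in the order when $k_t=n_t^{1-o(1)}$, and in the leading constant otherwise.

### 1.3 Paper Organization

Sec. 2 sets up the recovery problem. Sec. 3 describes the sampling strategy and states the results. The proofs are collected in Sec. 4, and Sec. 5 discusses what remains open.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $h_S$ for the restriction of $h$ to $S$. A sampling pattern $\Omega$ is a list of indices, with repetitions allowed and counted. The operator $P_\Omega$ extracts the listed entries.

For $n=2^d$ we index $\mathbb C^n$ by $\mathbb F_2^d$ and set
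$$\chi_a(i)=(-1)^{a\cdot i},\qquad H_{a,i}=n^{-1/2}\chi_a(i).$$
A *flat* is an affine subspace of $\mathbb F_2^d$. We put $\varphi(k)=\ln(2k)\ln\ln(16k)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A constant such as $C_\delta$ depends only on its subscripts and may change between occurrences.

## 2 Compressed Sensing with Sparsity in Levels

Let $\Phi$ and $\Psi$ be real orthonormal sensing and sparsity bases. A complex signal $x$ is observed through
$$y=P_\Omega\Phi^\top x+\nu,\qquad\|\nu\|\le\eta,$$
and estimated by
$$\hat x\in\arg\min_u\ \|\Psi^\top u\|_1\quad\text{s.t.}\quad\|y-P_\Omega\Phi^\top u\|\le\eta. \tag{2}$$

The indices are partitioned into levels $\mathcal T_t$ of sizes $n_t$. The local sparsities are integers $1\le k_t\le n_t$, with sum $K$. The pattern $\Omega$ concatenates lists $\Omega_t$ of $m_t\le n_t$ indices from $\mathcal T_t$, and $q=\max_t n_t/m_t$.

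The following result is needed only for our second error bound.

**Theorem 1** ([12, Thms. 1.4 and 1.6], with distortion $1/8$ and failure exponent $2$). *There are absolute constants $c_1,c_2\ge1$ with the following property. Let $1\le r\le n$, and let $m$ be an integer with*
$$c_1r\ln(2en/r)\ln(2r)\le m\le n/2.$$
*With probability at least $1-c_2n^{-2}$, a uniformly random set $\Omega$ of $m$ rows satisfies $\frac nm\|P_\Omega Hh\|^2\ge\frac78\|h\|^2$ for all $h\in\mathbb C^n$ with $\|h\|_1\le\sqrt r\,\|h\|$.*

## 3 The Compressive Hadamard–Haar Problem

### 3.1 Haar and Hadamard Bases

Let $N$ be a power of two. As in [1], $\Phi$ is the 1-D or 2-D Paley-ordered Hadamard basis, and $\Psi$ is the 1-D, 2-D isotropic or 2-D anisotropic Haar basis. We need only one property of these systems.

**Proposition 1** ([1, Props. 1 and 2]). *Up to permutations of rows and columns, $\Phi^\top\Psi$ is block diagonal, and every block is a matrix $H$. The block sizes are:*

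*(i) $1,1,2,4,\dots,N/2$ in the 1-D case;*

*(ii) $1$, followed by three copies of each of $1,4,\dots,N^2/4$, in the isotropic case;*

*(iii) the products of all ordered pairs from list (i) in the anisotropic case.*

The blocks in [1] are Paley-ordered matrices and their Kronecker products. These equal $H$ after a permutation of rows.

We take the blocks as our levels. They are the levels of [1], except that each isotropic level is split into its three orientations. Assigning the sparsity of such a level to each orientation, capped at the block size, covers the model of [1] at the cost of a factor at most three.

### 3.2 Sampling by Bundles

Let $B=2^b$ with $b\ge0$, and let $p\ge1$. Draw a matrix $G\in\mathbb F_2^{b\times d}$ and shifts $a_1,\dots,a_p\in\mathbb F_2^d$, uniformly and independently. A **$(B,p)$-bundle** is the list of $Bp$ rows
$$a_j+G^\top u,\qquad 1\le j\le p,\quad u\in\mathbb F_2^b.$$
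It consists of $p$ parallel flats. The matrix $G$ need not have full rank.

In each level that is not fully sampled, our pattern has three independent parts:

1. bundles with $B$ proportional to $k_t$ and $p$ a large constant, which account for the leading term (Lemma 2);
2. bundles with $p=1$ and decreasing $B$, which handle the few coefficients that the first part does not control (Lemma 3);
3. a few uniformly drawn rows, used only for the second error bound (Lemma 4).

None of the parameters depends on the signal or its support.

### 3.3 Main Results

The central step is a robust null space property for one block, relative to an arbitrary fixed support.

**Proposition 2.** *Let $\delta,\epsilon\in(0,1]$, $\gamma=\delta/83$ and $1\le k\le n$. Let $m\le n$ be an integer with*
$$m\ge\min\{n,\ (2+\delta)k\ln(n/k)+C_\delta k\ln(e/\epsilon)\}.$$
*There is a random list $\Omega$ of length $m$ with the following property. For each fixed $S$ with $|S|\le k$, with probability at least $1-\epsilon$, every $h\in\mathbb C^n$ satisfies*
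$$\|h_S\|_1\le(1-\gamma)\|h_{S^c}\|_1+C_\delta\sqrt{kn/m}\,\|P_\Omega Hh\|, \tag{3}$$
$$\|h\|\le C_\delta\sqrt{\varphi(k)/k}\,\|h\|_1+C_\delta\sqrt{n/k}\,\|P_\Omega Hh\|. \tag{4}$$

*Proof.* See Sec. 4.1. ∎

Combining the levels gives the main theorem.

**Theorem 2 (Non-uniform guarantee at the Gaussian rate).** *Consider any of the three Hadamard–Haar systems. Fix $\delta\in(0,1]$ and $\epsilon_t>0$ with $\sum_t\epsilon_t\le\epsilon<1$. Suppose that, for all $t$,*
$$m_t\ge\min\Big\{n_t,\ (2+\delta)\,k_t\ln\frac{n_t}{k_t}+C_\delta\,k_t\ln\frac e{\epsilon_t}\Big\}, \tag{5}$$
*and draw $\Omega_t$ as in Prop. 2. Fix sets $S_t\subset\mathcal T_t$ with $|S_t|\le k_t$.*

*With probability at least $1-\epsilon$, the following holds for every signal $x$, every noise vector with $\|\nu\|\le\eta$, and every solution $\hat x$ of (2). With $\sigma_t=\|(\Psi^\top x)_{\mathcal T_t\setminus S_t}\|_1$,*
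$$\|x-\hat x\|\le\|\Psi^\top(x-\hat x)\|_1\le C_\delta\Big(\sum_t\sigma_t+\sqrt{Kq}\;\eta\Big), \tag{6}$$
$$\|x-\hat x\|^2\le C_\delta\,\varphi(K)\Big(\sum_t\frac{\sigma_t^2}{k_t}+\eta^2\max_t\frac{n_t}{k_t}\Big). \tag{7}$$

*Proof.* See Sec. 4.2. ∎

For a fixed signal, let $S_t$ index its $k_t$ largest coefficients in level $t$. Then $\sum_t\sigma_t$ is the best approximation error in levels, and (6) is the error bound of [1] up to constants. If $m_t$ is the smallest integer allowed by (5), then $n_t/k_t\le C_\delta\,q\ln(en_t/(k_t\epsilon_t))$. Hence (7) replaces the factor $\sqrt K$ by logarithms.

In the 1-D and isotropic cases, the union bound over the levels does not change the leading term.

**Corollary 1 (Total number of measurements).** *For the 1-D and isotropic systems, the conclusions of Thm. 2 hold with*
$$\sum_tm_t\le(2+\delta)\sum_tk_t\ln\frac{n_t}{k_t}+C_\delta K\ln\frac e\epsilon.$$
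*For the anisotropic system, the same holds with $\epsilon$ replaced by $\epsilon/(1+\log_2N)^2$ in the last term.*

*Proof.* See Sec. 4.3. ∎

We now turn to necessary conditions. A *scheme* consists of a random pattern, drawn independently of the signal, and an arbitrary decoder that knows the pattern.

**Theorem 3 (Lower bounds).** *Suppose that a scheme recovers each signal having at most $k_t$ nonzero Haar coefficients in each level $t$, from noiseless measurements, with probability at least $1-\epsilon$. Let $\bar m_t$ be the expected number of distinct rows it uses in level $t$. Let $\kappa_t$ be the largest power of two not exceeding $k_t$. Then:*

*(i) $\bar m_t\ge(1-\epsilon)\,\kappa_t\log_2(2n_t/\kappa_t)$;*

*(ii) if $1/n_t\le\epsilon\le1/2$, then $\bar m_t\gtrsim\min\{n_t,\ k_t\ln(en_t/(k_t\epsilon))\}$;*

*(iii) if $\epsilon\le1/2$ and $\Omega_t$ is a uniformly random subset of size $m_t$, as in MDS, then $m_t\gtrsim\min\{n_t,\ k_t\ln(en_t)\}$.*

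*Proof.* See Sec. 4.4. ∎

By (ii), both terms of (5) are necessary in order for a level with failure probability $\epsilon_t\in[1/n_t,1/2]$. By (i) and Cor. 1, for fixed $\epsilon\le1/2$ the optimal total in the 1-D and isotropic systems has order
$$\sum_tk_t\ln(en_t/k_t).$$
When $k_t$ is a power of two, the ratio of the leading constants in (5) and (i) tends to $2\ln2$ as $\delta,\epsilon\to0$.

**Remark 1.** In the 1-D system, take $k_t=\min\{n_t,N/n_t\}$. The coarse levels are then dense, the fine levels are increasingly sparse, and $K\asymp\sqrt N$. At fixed $\epsilon\le1/2$, Cor. 1 uses $O(K)$ measurements. MDS needs $\gtrsim K\sqrt{\ln K}$ with any decoder, by (iii) applied to a level with $n_t\asymp\sqrt{N\ln N}$.

**Remark 2.** If only a global sparsity $k$ is known, take $k_t=\min\{k,n_t\}$. In 1-D and at fixed $\epsilon$, Cor. 1 gives $O(k\ln^2(eN/k))$ measurements. This order is also necessary, because the proof of (i) uses only signals supported in one level. In particular, the uniform bound $k\log N\log(1/\epsilon)$ stated in [1, Thm. 3] cannot hold at constant $\epsilon$. It should be read with the very small failure probability of [3], from which it is adapted.

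## 4 Proofs

We begin with four auxiliary lemmas about one block of size $n=2^d$. Throughout, $\epsilon\in(0,1]$, $1\le k\le n$ and
$$\Lambda=\ln\frac{en}{k\epsilon}.$$

Given a bundle, its *buckets* are the sets $\{l:Gl=\beta\}$ for $\beta\in\mathbb F_2^b$. We put
$$g(v)=\frac1p\sum_{j=1}^p\chi_{a_j}(v).$$

Fix a set $S$ and an integer $L\ge1$. Suppose that some buckets, each containing between $1$ and $L$ points of $S$, are declared *accepted*. Let $I$ be the part of $S$ lying in accepted buckets, and define
$$w(l)=\mathbf 1_{S\setminus I}(l)+\sum_{i\in I\setminus\{l\}:\ Gi=Gl}|g(i+l)|.$$
Then $0\le w(l)\le L$. Acceptance is used only in the analysis.

**Lemma 1.** *Let $\Omega$ concatenate $D$ bundles with parameters $(B,p)$, and let $\bar w$ be the average of their weights $w$. Then every $h\in\mathbb C^n$ satisfies*
$$\|h_S\|_1\le\sum_l\bar w(l)|h_l|+\sqrt{\frac{L|S|n}{BpD}}\;\|P_\Omega Hh\|.$$

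*Proof.* First let $D=1$, and put $Y_{\beta,j}=\sum_{l:Gl=\beta}\chi_{a_j}(l)h_l$. Then
$$\sqrt n\,(Hh)_{a_j+G^\top u}=\sum_\beta(-1)^{u\cdot\beta}Y_{\beta,j}.$$
Parseval's identity in $u$ gives $n\|P_\Omega Hh\|^2=B\sum_{\beta,j}|Y_{\beta,j}|^2$.

For $i\in I$, set
$$z_i=\frac1p\sum_j\chi_{a_j}(i)Y_{Gi,j}=h_i+\sum_{l\ne i:\ Gl=Gi}g(i+l)h_l.$$
We have $|z_i|^2\le p^{-1}\sum_j|Y_{Gi,j}|^2$, and each bucket contains at most $L$ points of $I$. Hence
$$\sum_{i\in I}|z_i|^2\le\frac{Ln}{Bp}\|P_\Omega Hh\|^2.$$
The triangle inequality gives $\|h_S\|_1\le\sum_lw(l)|h_l|+\sum_{i\in I}|z_i|$, and Cauchy–Schwarz proves the case $D=1$.

For general $D$, average over the bundles and apply Cauchy–Schwarz again. ∎

The next lemma produces the constant $2$. The characters indexed by $S$ may satisfy many algebraic relations. Within a bucket there are only boundedly many, and a constant number of shifts controls them all. The remaining randomness gives sub-Gaussian sums with almost the Gaussian variance.

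**Lemma 2.** *Let $0<\gamma\le1/36$, $0<\mu\le1$ and $L_0=3\gamma^{-3}$. There is a random list $\Omega$, of deterministic length at most*
$$(2+80\gamma)k\ln(n/k)+C_{\gamma,\mu}\,k\ln(e/\epsilon),$$
*with the following property. For each fixed $S$ with $|S|\le k$, there is a random set $E$ with $\mathbb P(|E|>\mu k)\le\epsilon$ such that every $h$ satisfies*
$$(1-4\gamma)\|h_S\|_1\le(1-7\gamma)\|h_{S^c}\|_1+L_0\|h_E\|_1+\sqrt{L_0n/\Lambda}\,\|P_\Omega Hh\|.$$

*Proof.* **Parameters.** If $k<2\gamma^{-3}$, take $B=1$ and $L=k$. Otherwise take a power of two $B$ with $\gamma^{-3}\le k/B<2\gamma^{-3}$, and $L=\lceil(1+\gamma)k/B\rceil$. In both cases,
$$k\le BL\le(1+2\gamma)k,\qquad L\le L_0,\qquad B\le k.$$

Let $p=p(\gamma)$ be the least integer with
$$2^{L_0}\exp\big(-p\gamma^2/(2L_0^2)\big)\le\gamma, \tag{8}$$
and put $\theta=p/L$. Condition (8) implies $p\ge L^2/\gamma$, so $L\le\gamma\theta$. Let $\Omega$ consist of $D$ independent $(B,p)$-bundles, where
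$$D=\Big\lceil\frac{\ln(n/k)}{\theta(\frac12-9\gamma)}+\gamma^{-2}\ln\frac{2e}{\mu\epsilon}\Big\rceil.$$
The length $BpD$ is as claimed, because
$$\frac{BL}{\frac12-9\gamma}\le\frac{2(1+2\gamma)}{1-18\gamma}\,k\le(2+80\gamma)k.$$

**Acceptance.** In a given bundle, let $S_\beta$ be the part of $S$ in bucket $\beta$, and let
$$V_\beta=\operatorname{span}\{i+i':i,i'\in S_\beta\}.$$
Accept the bucket if $1\le|S_\beta|\le L$ and
$$|g(v)|\le\gamma/L\quad\text{for all }v\in V_\beta\setminus\{0\}. \tag{9}$$

**Weights on $S$.** Fix $l\in S$. The vectors $i+l$ with $i\in S\setminus\{l\}$ are distinct and nonzero, hence pairwise linearly independent over $\mathbb F_2$. The events $G(i+l)=0$ are therefore pairwise independent, each with probability $1/B$. So the number $X$ of other points of $S$ in the bucket of $l$ has mean and variance at most $k/B$.

This bucket contains more than $L$ points of $S$ only if $X\ge L$. That is impossible when $k<2\gamma^{-3}$. Otherwise, by Chebyshev's inequality, it has probability at most $B/(\gamma^2k)\le\gamma$.

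Given $G$, a bucket with $1\le|S_\beta|\le L$ has $|V_\beta|\le2^{L-1}$. By Hoeffding's inequality and (8), it violates (9) with probability at most $\gamma$.

Thus the bucket of $l$ is rejected with probability at most $2\gamma$. In that case $w(l)=1$, and otherwise $w(l)\le\gamma$. Hoeffding's inequality over the bundles gives
$$\mathbb P(\bar w(l)>4\gamma)\le e^{-2\gamma^2D}\le\mu\epsilon/2. \tag{10}$$

**Weights outside $S$.** Fix $l\notin S$. We claim that, for one bundle,
$$\mathbb E\,e^{\theta w(l)}\le e^{\theta(1/2+2\gamma)}. \tag{11}$$

Condition on $G$, put $\beta=Gl$, and condition also on all values $\chi_{a_j}(v)$ with $v\in V_\beta$. This determines whether the bucket is accepted. If it is not, then $w(l)=0$.

Suppose it is accepted, and fix $i_0\in S_\beta$. If $l+i_0\in V_\beta$, then every $i+l$ with $i\in S_\beta$ is a nonzero element of $V_\beta$. Hence $w(l)\le\gamma$ by (9).

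If $l+i_0\notin V_\beta$, the variables $\xi_j=\chi_{a_j}(l+i_0)$ are conditionally independent uniform signs. For $\tau\in\{\pm1\}^{S_\beta}$, the numbers
$$f_\tau(j)=\sum_{i\in S_\beta}\tau_i\chi_{a_j}(i+i_0)$$
are fixed by the conditioning, and
$$\theta w(l)=\max_\tau\frac1L\sum_j\xi_jf_\tau(j).$$
By (9),
$$\sum_jf_\tau(j)^2=p\sum_{i,i'\in S_\beta}\tau_i\tau_{i'}\,g(i+i')\le(1+\gamma)pL.$$
Using $\cosh z\le e^{z^2/2}$, the conditional expectation of $e^{\theta w(l)}$ is at most
$$\sum_\tau\prod_j\cosh\frac{f_\tau(j)}L\le2^Le^{(1+\gamma)\theta/2}\le e^{\theta(1/2+2\gamma)}.$$
The last step uses $L\le\gamma\theta$. This proves (11) in all cases.

The bundles are independent, so Markov's inequality gives
$$\mathbb P(\bar w(l)>1-7\gamma)\le e^{-D\theta(1/2-9\gamma)}\le\frac kn\cdot\frac{\mu\epsilon}2. \tag{12}$$
Here we used the definition of $D$ and $\theta(\frac12-9\gamma)\ge\gamma^2$.

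**Conclusion.** Define
$$E=\{l\in S:\bar w(l)>4\gamma\}\cup\{l\notin S:\bar w(l)>1-7\gamma\}.$$
By (10) and (12), $\mathbb E|E|\le\mu k\epsilon$, so $\mathbb P(|E|>\mu k)\le\epsilon$. Now apply Lemma 1, using $\bar w\le L_0$ on $E$. Since $\theta D\ge\Lambda$, the square of the last coefficient in that lemma is at most $(k/B)\,n/(\theta D)\le L_0n/\Lambda$. ∎

A union bound that made $E$ empty would cost $k\ln n$ rows. The next lemma handles $E$ at a lower cost.

**Lemma 3.** *Let $\alpha\in(0,1]$, let $\kappa\in[1,n]$ be real, and put $\Lambda'=\ln(en/(\kappa\epsilon))$. There is a random list $\Omega$, of deterministic length at most $1500\alpha^{-2}\kappa\Lambda'$, with the following property. For each fixed $E$ with $|E|\le\kappa$, with probability at least $1-\epsilon$, every $h$ satisfies*
$$\|h_E\|_1\le\alpha\big(\|h\|_1+\sqrt{n/\Lambda'}\,\|P_\Omega Hh\|\big).$$

*Proof.* Put $\kappa_j=8^{-j}\kappa$ and $\alpha_j=2^{-j-1}\alpha$. Let $J$ be the largest index with $\kappa_J\ge1$. For $0\le j\le J$, let $B_j$ be the least power of two with $B_j\ge e^2\kappa_j/\alpha_j$, and put
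$$D_j=\lceil(\Lambda'+3j+2)/\alpha_j\rceil.$$
Round $j$ consists of $D_j$ bundles with parameters $(B_j,1)$. All bundles are independent. The total length is at most
$$16e^2\alpha^{-2}\kappa\sum_{j\ge0}2^{-j}(\Lambda'+3j+2)\le1500\alpha^{-2}\kappa\Lambda'.$$

Set $E_0=E$. Suppose that $E_j$ is determined by the earlier rounds and that $|E_j|\le\kappa_j$, and condition on those rounds. In round $j$, use the weights for $S=E_j$ and $L=1$, accepting the buckets with exactly one point of $E_j$. Define
$$E_{j+1}=\{l:\bar w(l)>\alpha_j\}.$$

The weight $w(l)\le1$ vanishes unless $l$ shares its bucket with a point of $E_j\setminus\{l\}$. This has probability at most $\kappa_j/B_j\le\alpha_j/e^2$. The Chernoff bound $\mathbb P(\mathrm{Bin}(D,\pi)\ge aD)\le(e\pi/a)^{aD}$ gives $\mathbb P(l\in E_{j+1})\le e^{-\alpha_jD_j}$. Hence
$$\mathbb E|E_{j+1}|\le\kappa\epsilon\,e^{-3(j+1)},\qquad\mathbb P(|E_{j+1}|>\kappa_{j+1})\le2^{-j-1}\epsilon.$$

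With probability at least $1-\epsilon$, all these size bounds hold, and then $E_{J+1}=\emptyset$. Since $\kappa_j/(B_jD_j)\le\alpha_j^2/\Lambda'$, Lemma 1 gives
$$\|h_{E_j}\|_1\le\|h_{E_{j+1}}\|_1+\alpha_j\big(\|h\|_1+\sqrt{n/\Lambda'}\,\|P_\Omega Hh\|\big).$$
Summing over $j$ proves the lemma. ∎

**Lemma 4.** *Let $0<\gamma\le1/2$. There is a random list $\Omega$, of deterministic length at most $2\gamma k\Lambda$, such that with probability at least $1-\epsilon$, inequality (4) holds for all $h$ with a constant $C_\gamma$.*

*Proof.* Let $k_0=k_0(\gamma)$ be large. For $k\le k_0$, the empty list works, because $\|h\|\le\|h\|_1$.

For $k>k_0$, put
$$\Lambda_0=\ln(en/k),\qquad m'=\lfloor\gamma k\Lambda_0\rfloor,\qquad r=\frac{\gamma k}{8c_1\varphi(k)}.$$
If $k_0$ is large enough, then $1\le r\le k$, $m'\ge\gamma k\Lambda_0/2$ and $\ln(2en/r)\le3\Lambda_0\ln\ln(16k)$. Also $m'\le n/2$, since $k\Lambda_0\le n$. So Thm. 1 applies to $r$ and $m'$. Its failure probability is at most $c_2n^{-2}\le e^{-\Lambda_0}$, provided $k_0\ge ec_2$.

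Concatenate $\lceil\Lambda/\Lambda_0\rceil$ independent uniform sets of size $m'$. The length is at most $2\gamma k\Lambda$. With probability at least $1-e^{-\Lambda}\ge1-\epsilon$, one of these sets satisfies the conclusion of Thm. 1. Then every $h$ satisfies
$$\|h\|\le\|h\|_1/\sqrt r\qquad\text{or}\qquad\|h\|^2\le\frac{8n}{7m'}\|P_\Omega Hh\|^2.$$
Either inequality implies (4). ∎

### 4.1 Proof of Prop. 2

If $m=n$, take every row once. Both inequalities then follow from $\|Hh\|=\|h\|$.

Suppose $m<n$. Put $\alpha=\gamma/L_0$ and $\mu=\gamma\alpha^2/1500$. Let $\Omega^\circ$ concatenate independent lists from Lemma 2, from Lemma 3 with $\kappa=\mu k$, and from Lemma 4, each with failure probability $\epsilon/3$. If $\mu k<1$, omit the second list, since $|E|\le\mu k$ then forces $E=\emptyset$.

The three lengths add up to
$$m^\circ\le(2+80\gamma+\gamma+2\gamma)\,k\ln(n/k)+C_\delta k\ln(e/\epsilon)\le m.$$

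The set $E$ of Lemma 2 is independent of the second list, so Lemma 3 applies to it conditionally. With probability at least $1-\epsilon$, the conclusions of all three lemmas hold. Since $L_0\alpha=\gamma$, the first two give
$$(1-5\gamma)\|h_S\|_1\le(1-6\gamma)\|h_{S^c}\|_1+C_\delta\sqrt{n/\Lambda}\,\|P_{\Omega^\circ}Hh\|. \tag{13}$$

Form $\Omega$ by repeating $\Omega^\circ$ exactly $\lfloor m/m^\circ\rfloor$ times and padding it arbitrarily to length $m$. Since $m^\circ\le C_\delta k\Lambda$,
$$\|P_{\Omega^\circ}Hh\|^2\le\frac{2m^\circ}m\|P_\Omega Hh\|^2\le C_\delta\frac{k\Lambda}m\|P_\Omega Hh\|^2.$$
Together with (13) and $(1-6\gamma)/(1-5\gamma)\le1-\gamma$, this proves (3). Lemma 4 gives (4). ∎

### 4.2 Proof of Thm. 2

By Props. 1 and 2, with probability at least $1-\epsilon$, inequalities (3) and (4) hold in every level $t$ with $S=S_t$. This event involves neither $x$ nor $\nu$, and we work on it.

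Let $s_t$ and $\hat s_t$ be the level-$t$ coefficients of $x$ and $\hat x$. Put
$$h_t=\hat s_t-s_t,\qquad\rho_t=\|P_{\Omega_t}Hh_t\|,\qquad\Delta_t=\|\hat s_t\|_1-\|s_t\|_1.$$
Both $x$ and $\hat x$ are feasible for (2). Hence $\sum_t\rho_t^2\le4\eta^2$ and $\sum_t\Delta_t\le0$.

Let $A$ and $A'$ be the $\ell_1$ norms of $h_t$ on and off $S_t$. The triangle inequality gives $A'-A\le\Delta_t+2\sigma_t$. Inequality (3) reads $A\le(1-\gamma)A'+z$, where $z=C_\delta\sqrt{k_tn_t/m_t}\,\rho_t$. It follows that $\gamma A'\le\Delta_t+2\sigma_t+z$ and $A+A'\le2A'+z$. Therefore
$$\|h_t\|_1\le\frac2\gamma(\Delta_t+2\sigma_t)+C_\delta\sqrt{k_tn_t/m_t}\,\rho_t. \tag{14}$$
Summing over $t$ and applying Cauchy–Schwarz proves (6).

For (7), let $v_t$ be the orthogonal projection of $h_t$ onto the span of the rows sampled in level $t$. The distinct rows are orthonormal, so $\|v_t\|\le\rho_t$. Replacing $\hat s_t$ by $s_t+v_t$ changes no measurement. Minimality of $\hat x$ therefore gives
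$$\Delta_t\le\|v_t\|_1\le\sqrt{n_t}\,\rho_t.$$
Since $m_t\ge k_t$, (14) yields $\|h_t\|_1\le C_\delta(\sigma_t+\sqrt{n_t}\,\rho_t)$. Inserting this in (4), we obtain
$$\|h_t\|^2\le C_\delta\frac{\varphi(k_t)}{k_t}\big(\sigma_t^2+n_t\rho_t^2\big).$$
Summing over $t$ proves (7). ∎

### 4.3 Proof of Cor. 1

Take the smallest integers $m_t$ allowed by (5). Rounding costs at most $K$ in total. In the anisotropic case, divide $\epsilon$ equally among the $(1+\log_2N)^2$ levels.

In the other two cases, each power of two occurs at most four times among the $n_t$. Let $\zeta=\delta/C_\delta$, with $C_\delta$ from (5), and choose
$$\epsilon_t=\frac{1-2^{-\zeta}}8\,\epsilon\,\min\Big\{\frac{n_t}K,\frac K{n_t}\Big\}^{\zeta}.$$
Summing two geometric series shows that $\sum_t\epsilon_t\le\epsilon$. The last terms of (5) add up to at most
$$C'_\delta K\ln(e/\epsilon)+\delta\sum_tk_t\,|\ln(n_t/K)|.$$

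If $n_t\ge K$, then $\ln(n_t/K)\le\ln(n_t/k_t)$. The remaining levels contribute at most $\sum_{n_t<K}n_t\ln(K/n_t)\lesssim K$ to the last sum. This proves the claim with $2\delta$ in place of $\delta$, which suffices. ∎

### 4.4 Proof of Thm. 3

Fix a level and drop its index. We use only signals supported in this level, so all other measurements vanish. We describe such a signal by $f=Hs$, where $s$ is its coefficient vector.

Put $j=\log_2(n/\kappa)$. If $U$ is a flat of dimension $j$, every multiple of $\chi_i\mathbf 1_U$ has a $\kappa$-sparse coefficient vector. The same holds for every function that is constant on each of the $\kappa$ translates of $U$.

We repeatedly use a counting fact. Let the signal be uniform on a finite family $\mathcal F$, and fix the randomness of the scheme. If the observations take at most $R$ values, the success probability is at most $R/|\mathcal F|$.

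**(i)** Fix $U$ and a positive integer $A$. Consider the $A2^{j+1}$ distinct functions $\pm c\chi_i\mathbf 1_U$ with $c\in\{1,\dots,A\}$. Let $X$ be the number of distinct sampled rows in $U$.

If $X=0$, the success probability is at most $1/A$. If $X\ge1$, there are at most $A2^X$ possible observations. The success probability is then at most
$$\min\{1,2^{X-j-1}\}\le\frac X{j+1},$$
because $2^X/X$ is nondecreasing on the positive integers. Averaging and letting $A\to\infty$ gives
$$\mathbb EX\ge(1-\epsilon)(j+1),\qquad\mathbb P(X=0)\le\epsilon. \tag{15}$$
Summing the first inequality over the $\kappa$ translates of $U$ proves (i).

**(ii)** We may assume $\bar m\le n/2$. Let $F$ be the indicator of the unsampled rows. Draw $a,v_1,\dots,v_j\in\mathbb F_2^d$ uniformly and independently. For fixed $\Omega$, $j$ applications of Cauchy–Schwarz give the standard cube inequality
$$\mathbb E_{a,v}\prod_{\omega\in\{0,1\}^j}F\Big(a+\sum_i\omega_iv_i\Big)\ge\big(\mathbb E_aF(a)\big)^{2^j}.$$

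The $v_i$ are linearly dependent with probability less than $2^j/n=1/\kappa$. Otherwise the cube is a flat of dimension $j$, to which (15) applies. Averaging over $\Omega$ and using Jensen's inequality, we get
$$\epsilon+1/\kappa\ge(1-\bar m/n)^{n/\kappa}\ge e^{-2\bar m/\kappa}.$$
Since $\epsilon\ge1/n$, the left side is at most $2\epsilon n/\kappa$. Thus
$$\kappa\ln(1/\epsilon)\le2\bar m+\kappa\ln(2n/\kappa).$$
By (i), the right side is $\lesssim\bar m$. Adding (i) and using $\kappa>k/2$ proves (ii).

**(iii)** For $\kappa=1$ the claim follows from (i). So assume $\kappa\ge2$ and $m\le n/4$.

Consider the functions that are constant on each translate of $U$, with values in $\{1,\dots,A\}$. If some translate is unsampled, the success probability is at most $1/A$. Letting $A\to\infty$, all translates must be sampled with probability at least $1/2$.

A given translate is missed with probability
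$$\pi=\prod_{i=0}^{n/\kappa-1}\Big(1-\frac m{n-i}\Big)\ge(1-2m/n)^{n/\kappa}\ge e^{-4m/\kappa}.$$
The factors decrease with $i$, so two given translates are both missed with probability at most $\pi^2$. By Chebyshev's inequality, the probability that none is missed is at most $1/(\kappa\pi)$.

Hence $\kappa\pi\le2$, which gives $\kappa\ln(\kappa/2)\le4m$. Combining this with (i) yields $m\gtrsim\kappa\ln(en)$. ∎

## 5 Discussion

For non-uniform recovery in Hadamard–Haar systems, the right logarithmic factor is $\ln(en_t/k_t)$. Choosing the number of rows in each level is not enough to attain it, since uniform sampling within the levels fails. Grouping the rows into parallel flats lets the standard $\ell_1$ program attain it with the Gaussian leading constant. The proof of Thm. 2 uses only the block structure in Prop. 1, so it also covers tensor-product Haar bases in higher dimensions.

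Three questions remain open. First, we have not determined the best leading constant for $\ell_1$ minimization. For sparsities that are powers of two, our bounds place it between $1/\ln2$ and $2$. Second, the constants $C_\delta$ are large and have not been optimized, so the results do not establish an advantage at practical image sizes. Third, our guarantee concerns one support at a time. We do not know whether designed patterns can also improve the order $k\ln(2k)\ln(2en/k)$ for uniform recovery in a block.
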